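# A short convergence proof for alternating variable minimization with multiplier methods for strictly convex quadratic programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Bai and Tao characterized the convergence factor of the *preconditioned alternating variable minimization with multiplier* (*PAVMM*) method by a quadratic eigenvalue problem, for two-block quadratic programs with positive definite Hessians and linearly independent equality constraints. We give a short proof of their theorem under the same hypotheses. With the Douglas–Rachford variable as an extra unknown, the eigenvalue problem of the iteration reduces to two equations, and substituting one into the other gives the quadratic eigenvalue problem. We also recover their scalar convergence conditions for symmetric definite preconditioners, and show that the scalar rate formulas attached to these conditions are upper bounds that can be strict.

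**Keywords** Equality-constraint quadratic programming problem · Alternating direction method of multipliers · Preconditioning · Quadratic eigenvalue problem · Asymptotic convergence

**Mathematics Subject Classification** 65F08 · 65F10 · 65K05 · 90C20

## 1 Introduction

Let $F\in\mathbb R^{n\times n}$ and $G\in\mathbb R^{m\times m}$ be symmetric matrices, and let $A\in\mathbb R^{p\times n}$, $B\in\mathbb R^{p\times m}$, $f\in\mathbb R^n$, $g\in\mathbb R^m$ and $b\in\mathbb R^p$. We write $(\cdot)^T$, $(\cdot)^*$, $\|\cdot\|$ and $\rho(\cdot)$ for transpose, conjugate transpose, Euclidean norm and spectral radius, and $X\succ0$ means that $X$ is symmetric positive definite. Our subject is the problem

$$
\begin{cases}\min & \frac12x^TFx+x^Tf+\frac12y^TGy+y^Tg,\\ \text{s.t.} & Ax+By=b,\end{cases}\tag{1.1}
$$

under the assumptions

$$
F\succ0,\qquad G\succ0,\qquad \operatorname{null}(A^T)\cap\operatorname{null}(B^T)=\{0\}.\tag{1.2}
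$$

The *alternating direction method of multipliers* (*ADMM*) treats (1.1) by minimizing an augmented Lagrangian function in $x$, then in $y$, and then correcting the multiplier. Bai and Tao [1] added a weighting matrix, a preconditioning matrix and a relaxation parameter, and called the result the PAVMM method. Their main theorem [1, Theorem 4.1] identifies its convergence factor with the largest eigenvalue modulus of a $p\times p$ quadratic eigenvalue problem. Their other convergence results are deduced from this one. The proof transforms a block three-by-three splitting, eliminates two blocks by means of $F^{-1}$ and $G^{-1}$, and then removes these inverses by two applications of the Sherman–Morrison–Woodbury formula. A relaxed variant of the method is the subject of their sequel [2].

Several other spectral analyses of ADMM are available. Boley [3] studied quadratic and linear programs through a matrix recurrence for a combination of the iterates. Zhang and White [10, Lemma 2] reduced the unrelaxed iteration to a $p\times p$ matrix when the second cost function is linear. For a multiplier step equal to $\gamma$ times the penalty parameter, Tao and Yuan [9] proved convergence for $0<\gamma<2$ when both costs are convex quadratic, both subproblem Hessians are positive definite and a saddle point exists. Under solvability assumptions, Tao [8] recently proved convergence of the multipliers and constraint images on the same interval when only the first of two convex costs is quadratic. These four works concern scalar multiplier steps, whereas the theorem of Bai and Tao allows any nonsingular preconditioning matrix.

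In this paper we prove that theorem in its full generality by a single substitution. The device is to keep the vector that drives the $y$-subproblem as an unknown. This vector is not new: it is the variable in which ADMM becomes the Douglas–Rachford method [4–6], and up to sign and scaling it also appears in [8, (4.1)]. Working directly with the inverses of the subproblem Hessians is likewise standard; see [8,9]. Our contribution is the observation that this variable exposes the form (4.2) of the matrix polynomial of Bai and Tao, in which the theorem can be read off from the iteration.

## 2 The PAVMM method

Throughout, $\alpha$ and $\beta$ are positive constants, $W\in\mathbb R^{p\times p}$ is symmetric positive definite, and $Q\in\mathbb R^{p\times p}$ is nonsingular. As in [1], put

$$
\widehat A=W^{-1/2}A,\qquad \widehat B=W^{-1/2}B,\qquad \widehat Q=W^{1/2}QW^{1/2},
$$

$$
\widehat F=F+\beta\widehat A^T\widehat A,\qquad \widehat G=G+\beta\widehat B^T\widehat B,\qquad
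\widetilde R=\widehat A\widehat F^{-1}\widehat A^T,\qquad \widetilde S=\widehat B\widehat G^{-1}\widehat B^T.
$$

The inverses exist because (1.2) gives $\widehat F\succ0$ and $\widehat G\succ0$. We use the method in the matrix–vector form [1, (2.4)].

**Method 2.1** (*PAVMM method*) Starting from $y^{(0)}\in\mathbb R^m$ and $z^{(0)}\in\mathbb R^p$, compute for $k=0,1,2,\ldots$

$$
\begin{cases}
\widehat Fx^{(k+1)}=A^TW^{-1}[\beta(b-By^{(k)})+z^{(k)}]-f,\\
\widehat Gy^{(k+1)}=B^TW^{-1}[\beta(b-Ax^{(k+1)})+z^{(k)}]-g,\\
z^{(k+1)}=z^{(k)}-\alpha Q^{-1}W^{-1}(Ax^{(k+1)}+By^{(k+1)}-b).
\end{cases}\tag{2.1}
$$

The vector $x^{(0)}$ plays no role and may be assigned arbitrarily. Classical ADMM is the case $\alpha=\beta$ and $W=Q=I$.

## 3 Preliminaries

We abbreviate

$$
R=\beta\widetilde R,\qquad S=\beta\widetilde S,\qquad C=\frac\beta\alpha\widehat Q.
$$

By (1.2), the matrix $(A\ \ B)$ has full row rank and the cost function is strictly convex and coercive. Hence (1.1) has a unique solution $(x_*,y_*)$. The gradient of the cost at this point is orthogonal to $\operatorname{null}((A\ \ B))$, so there is a $z_*\in\mathbb R^p$ with

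$$
Fx_*+f=A^TW^{-1}z_*,\qquad Gy_*+g=B^TW^{-1}z_*.
$$

Thus $(x_*,y_*,z_*)$ is a fixed point of (2.1). By subtraction, the scaled errors

$$
u^{(k)}=\beta(x^{(k)}-x_*),\qquad v^{(k)}=\beta(y^{(k)}-y_*),\qquad w^{(k)}=W^{-1/2}(z^{(k)}-z_*)
$$

satisfy

$$
\begin{cases}
u^{(k+1)}=\beta\widehat F^{-1}\widehat A^T(w^{(k)}-\widehat Bv^{(k)}),\\
v^{(k+1)}=\beta\widehat G^{-1}\widehat B^T(w^{(k)}-\widehat Au^{(k+1)}),\\
C(w^{(k+1)}-w^{(k)})=-\widehat Au^{(k+1)}-\widehat Bv^{(k+1)}.
\end{cases}\tag{3.1}
$$

Let $\mathbf L$ be the matrix that carries the $k$th error to the next one. Up to the scaling just made, it is the iteration matrix of (2.1). As for every stationary linear iteration, the errors tend to zero for all initial guesses if and only if $\rho(\mathbf L)<1$, and $\rho(\mathbf L)$ is called the *convergence factor*.

The only lemma needed for the main theorem is one that its statement already requires.

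**Lemma 3.1** *Under (1.2), the matrix $I-S$ is nonsingular.*

*Proof* Suppose $Ss=s$, and put $v=\beta\widehat G^{-1}\widehat B^Ts$. Then $\widehat Bv=s$, so $Gv=\widehat Gv-\beta\widehat B^Ts=0$. Hence $v=0$ and $s=0$. □

The next lemma is one direction of the classical Schur–Cohn criterion; see [7]. It is used only for the scalar conditions that follow the main theorem.

**Lemma 3.2** *If $\zeta,\eta\in\mathbb C$ satisfy $|\zeta-\bar\zeta\eta|+|\eta|^2<1$, then both roots of $\lambda^2+\zeta\lambda+\eta=0$ lie in the open unit disk.*

*Proof* Let the roots be $\lambda$ and $\mu$, and suppose $|\lambda|\ge1$. Since $|\lambda\mu|=|\eta|<1$, we have $|\mu|<1$, and therefore $|\lambda|+|\mu|\ge1+|\eta|$. From $\zeta=-\lambda-\mu$ we obtain

$$
|\zeta-\bar\zeta\eta|=\bigl|\lambda(1-|\mu|^2)-\mu(|\lambda|^2-1)\bigr|\ge(|\lambda|+|\mu|)(1-|\eta|)\ge1-|\eta|^2,
$$

which contradicts the hypothesis. □

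## 4 The asymptotic convergence

Set $\widetilde Q=(I-\beta\widetilde S)^{-1}\widehat Q(I-\beta\widetilde S)$. The matrix polynomial of Bai and Tao is

$$
P(\lambda)=\lambda^2\widetilde Q+\lambda\bigl(\alpha(\widetilde R+\widetilde S-\beta\widetilde R\widetilde S)-(I+\beta^2\widetilde R\widetilde S)\widetilde Q\bigr)-\beta\widetilde R\widetilde S(\alpha I-\beta\widetilde Q).\tag{4.1}
$$

Its eigenvalues are the roots of $\det P(\lambda)$, a polynomial of degree $2p$. With $\widetilde C=\frac\beta\alpha\widetilde Q=(I-S)^{-1}C(I-S)$, we have

$$
\begin{aligned}
\frac\beta\alpha P(\lambda)&=\lambda^2\widetilde C+\lambda\bigl(R+S-RS-(I+RS)\widetilde C\bigr)-RS(I-\widetilde C)\\
&=(\lambda I-RS)\bigl(I+(\lambda-1)\widetilde C\bigr)-\lambda(I-R)(I-S),
\end{aligned}\tag{4.2}
$$

as is seen by expanding the last line. The following statement contains [1, Theorem 4.1].

**Theorem 4.1** *Assume (1.2), and let $\alpha,\beta>0$, $W\succ0$ and $Q$ be nonsingular. Then $\mathbf L$ and $P$ have the same nonzero eigenvalues. Consequently, the convergence factor of the PAVMM method is*

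$$
\rho(\mathbf L)=\max\{|\lambda|:\det P(\lambda)=0\},
$$

*and the iterates converge to $(x_*,y_*,z_*)$ for all initial guesses if and only if every eigenvalue of $P$ has modulus less than one.*

*Proof* Fix $\lambda\ne0$ and introduce the extra unknown $s=w-\lambda\widehat Au$. By (3.1), the equation $\mathbf L(u,v,w)=\lambda(u,v,w)$ is equivalent to the system

$$
\lambda u=\beta\widehat F^{-1}\widehat A^T(w-\widehat Bv),\qquad \lambda v=\beta\widehat G^{-1}\widehat B^Ts,\tag{4.3}
$$

$$
s=w-\lambda\widehat Au,\qquad \bigl(I+(\lambda-1)C\bigr)w=s-\lambda\widehat Bv.\tag{4.4}
$$

Equations (4.3) merely define $v$, and then $u$, as linear functions of $(s,w)$. They give $\lambda\widehat Bv=Ss$ and $\lambda\widehat Au=R(w-\lambda^{-1}Ss)$, so that (4.4) becomes

$$
(\lambda I-RS)s=\lambda(I-R)w,\qquad \bigl(I+(\lambda-1)C\bigr)w=(I-S)s.\tag{4.5}
$$

By Lemma 3.1 we may write $w=(I-S)t$ with a unique $t\in\mathbb C^p$. The second equation in (4.5) then says $s=(I+(\lambda-1)\widetilde C)t$, and the first, by (4.2), says $P(\lambda)t=0$.

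Thus $(u,v,w)\mapsto t$ is a linear bijection from $\operatorname{null}(\lambda I-\mathbf L)$ onto $\operatorname{null}(P(\lambda))$. This proves the first assertion. The others follow because a zero eigenvalue does not affect the largest modulus. □

We remark that $F^{-1}$ never occurs in this proof. The theorem therefore remains true if $F\succ0$ is weakened to positive semidefiniteness of $F$ together with $\operatorname{null}(F)\cap\operatorname{null}(A)=\{0\}$. Indeed, we then still have $\widehat F\succ0$. The solution of (1.1) still exists and is unique, because $x^TFx+y^TGy=0$ and $Ax+By=0$ force first $y=0$ and then $x=0$.

The convergence conditions of [1, Theorems 4.2 and 4.3] follow by taking Rayleigh quotients, as they do in that paper. We treat the two cases together.

**Theorem 4.2** *Under the assumptions of Theorem 4.1, consider either of the following cases, with the indicated functions of a unit vector $w\in\mathbb C^p$.*

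(i) *$Q$ is symmetric and either positive or negative definite. With $\widehat R=(I-S)\widetilde R(I-S)^{-1}$, put*

$$
\nu=w^*\widehat Qw,\quad \varkappa=w^*(\widehat R+\widetilde S)w,\quad \chi=w^*\widehat R\widetilde Sw,\quad \chi_-=w^*\widehat R\widetilde S(\alpha I-\beta\widehat Q)w.
$$

(ii) *$Q=\theta W^{-1}$ for a real $\theta\ne0$. Put*

$$
\nu=\theta,\quad \varkappa=w^*(\widetilde R+\widetilde S)w,\quad \chi=w^*\widetilde R\widetilde Sw,\quad \chi_-=(\alpha-\beta\theta)\chi.
$$

*In both cases let $\delta=\alpha\varkappa-\nu-\beta(2\alpha\chi-\chi_-)$. Then*

$$
\rho(\mathbf L)\le\sigma:=\max_{\|w\|=1}\ \max_{\pm}\ \frac{\bigl|-\delta\pm\sqrt{\delta^2+4\beta\nu\chi_-}\bigr|}{2|\nu|},\tag{4.6}
$$

*and the PAVMM method converges for all initial guesses provided that*

$$
|\nu\delta+\beta\chi_-\bar\delta|+\beta^2|\chi_-|^2<\nu^2\quad\text{for every unit vector }w.\tag{4.7}
$$

*Proof* Take $V=I-S$ in case (i) and $V=I$ in case (ii). Then $\nu$ is real and nonzero, and (4.1) gives

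$$
w^*VP(\lambda)V^{-1}w=\nu\lambda^2+\delta\lambda-\beta\chi_-.
$$

If $\lambda$ is an eigenvalue of $P$, the left-hand side vanishes at a unit null vector $w$ of $VP(\lambda)V^{-1}$. Hence $|\lambda|\le\sigma$. Under (4.7), Lemma 3.2 with $\zeta=\delta/\nu$ and $\eta=-\beta\chi_-/\nu$ gives $|\lambda|<1$. Both conclusions now follow from Theorem 4.1. □

A further specialization covers classical ADMM and yields the condition of [1, Corollary 4.1].

**Corollary 4.1** *Under the assumptions of Theorem 4.1, let $\alpha=\beta$ and $Q=W^{-1}$. Then the convergence factor is $\rho(T)$, where*

$$
T=RS+(I-R)(I-S).
$$

*With $\varkappa$ and $\chi$ as in Theorem 4.2 (ii), it is at most $\max_{\|w\|=1}|2\beta^2\chi-\beta\varkappa+1|$. In particular, the method converges if this maximum is less than one.*

*Proof* Here $\widetilde C=I$, so (4.2) reads $P(\lambda)=\lambda(\lambda I-T)$. Moreover, $w^*Tw=2\beta^2\chi-\beta\varkappa+1$ for every unit vector $w$, in particular for the unit eigenvectors of $T$. □

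In [1, Theorems 4.2, 4.3 and Corollary 4.1], the maxima over all vectors $w$ are stated to give the convergence factor itself. They must be read as upper bounds, as the following example shows. The equality in the main theorem is unaffected.

**Example 4.1** Let $n=m=p=2$, $\alpha=\beta=1$, $A=B=W=Q=I$, and

$$
F=\begin{pmatrix}3&0\\0&1\end{pmatrix},\qquad G=\frac13\begin{pmatrix}5&4\\4&5\end{pmatrix}.
$$

Then (1.2) holds, and

$$
R=\frac14\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad S=\frac14\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad T=\frac18\begin{pmatrix}4&1\\0&4\end{pmatrix}.
$$

So the convergence factor is $\frac12$. In both cases of Theorem 4.2 we have $\nu=1$, $\chi_-=0$ and $\delta=-w^*VTV^{-1}w$. Since $\|V\|\,\|V^{-1}\|\le3$, we get $|\delta|\le\frac12+\frac38<1$, and (4.7) holds. However, $w=(1,1)^T/\sqrt2$ is an eigenvector of the symmetric matrix $V$, and for this vector $-\delta=w^*Tw=\frac9{16}$. Therefore $\sigma\ge\frac9{16}>\rho(\mathbf L)$ in both cases.

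## 5 A Douglas–Rachford interpretation of PAVMM

The form (4.2) reflects the structure of the iteration. Put $s^{(k+1)}=w^{(k)}-\widehat Au^{(k+1)}$. For $k\ge1$, (3.1) gives $\widehat Bv^{(k)}=Ss^{(k)}$ and hence

$$
\begin{cases}
s^{(k+1)}=RSs^{(k)}+(I-R)w^{(k)},\\
w^{(k+1)}=w^{(k)}+C^{-1}\bigl[(I-S)s^{(k+1)}-w^{(k)}\bigr].
\end{cases}\tag{5.1}
$$

When $C=I$, we have $w^{(k)}=(I-S)s^{(k)}$ for $k\ge1$, and (5.1) collapses to

$$
s^{(k+1)}=Ts^{(k)}=\tfrac12\bigl[I+(I-2R)(I-2S)\bigr]s^{(k)}.
$$

This is the familiar Douglas–Rachford form of ADMM [4–6]. For general $C$, the multiplier takes a preconditioned step based on the difference between its Douglas–Rachford value and its current value. The method then consists of two coupled first-order recurrences. Each contributes one factor to the first product in (4.2), and their coupling contributes the term $\lambda(I-R)(I-S)$.

This also explains what is saved in comparison with [1]. The block transformation used there replaces $\widehat F$ and $\widehat G$ by $F$ and $G$, although both the method and the theorem are expressed through $\widehat F$ and $\widehat G$. The spectral bounds of [1, Lemma 3.4], the two Sherman–Morrison–Woodbury identities and the subsequent clearing of inverses all serve to undo that replacement. In the proof above the replacement is never made, and $R$ and $S$ appear as soon as (4.3) is multiplied by $\widehat A$ and $\widehat B$. Since each step is an equivalence, the same lines give both of the spectral inclusions needed for the exact convergence factor.

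## 6 Concluding remarks

Under the original hypotheses (1.2), the convergence theorem of Bai and Tao follows from the two equations (4.5) and the nonsingularity of $I-S$. No symmetry, definiteness or commutativity is required of the preconditioning matrix. For symmetric definite preconditioners, the scalar convergence conditions follow at once, and the associated scalar rate formulas are in general only upper bounds.

The proof in [1] is the only earlier proof of the full theorem that we have examined, and the step-by-step comparison in Sect. 5 refers to it. We have not made such a comparison with the full texts of [2] and [9].
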